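# Limits of global stability certificates for saturated linear feedbacks of nonresonant undamped plants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-input plants whose eigenvalues are simple imaginary pairs with rationally independent frequencies, possibly together with a simple or double eigenvalue at zero. We prove that the Popov-type matching test of Cristofaro and Zaccarian is necessary and sufficient for a linear gain to be globally stabilizing for all saturation functions, monotone or not, lying below the standard one. Popov's criterion is therefore exact for these plants, whatever their order. We then fix the standard saturation and assume at least three frequencies and no zero eigenvalue. In this setting, Lyapunov functions that are polynomials of any degree in the saturated regions certify the same gains as quadratic forms in the state and the deadzone. These gains form a null set, although the globally stabilizing gains contain an open set.

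## 1 Introduction

Since the work of Popov [1], the standard certificate of global asymptotic stability (GAS) for the loop

$$\dot x=Ax-B\sigma(Kx),\qquad x\in\mathbb R^n,\quad Kx\in\mathbb R,\tag{1}$$

has been a quadratic form plus a multiple of the integral of $\sigma$. The critical cases, where $A$ has imaginary eigenvalues, were studied early on [2]. They are central when $\sigma$ is the saturation $\operatorname{sat}(y)=y/\max\{1,|y|\}$, since bounded inputs cannot globally stabilize exponentially unstable modes.

Cristofaro and Zaccarian [3] recently treated these cases with sign-indefinite quadratic forms [4] in $x$ and $\operatorname{dz}(Kx)=Kx-\operatorname{sat}(Kx)$. Their plants have simple Jordan blocks on the imaginary axis, except that blocks of size two are allowed at zero. Following their single-input conditions, we say that $K$ passes the *matching test* if $A_{c\ell}=A-BK$ is Hurwitz and there are $P_0\succeq0$, $\mu\ge0$ and $h\in\mathbb R$ with

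$$\begin{gathered}\operatorname{He}(P_0A)\preceq0,\qquad P_0+hK^\top K\succ0,\\ P_0B=\mu K^\top+hA^\top K^\top,\qquad \mu+hKB>0.\end{gathered}\tag{2}$$

This is a state-space form of Popov's criterion with multiplier $\mu+hs$. It is shown in [3] to be exact for the integrator, the double integrator and the oscillator (for the oscillator, see also [5]).

With two or more oscillators, as in the cart-pendulum of [3], the equality in (2) holds only on a null set of gains. One may hope to remove it by a better use of the sector condition, or by raising the degree of the Lyapunov function. We show that both attempts fail, working under the following assumption.

**Assumption 1.** The eigenvalues of $A$ are $N\ge1$ simple pairs $\pm\mathrm i\omega_j$, with $\omega_1,\dots,\omega_N>0$ linearly independent over $\mathbb Q$, and possibly zero, with multiplicity one or two.

Almost every frequency vector is independent in this sense. Let $\mathcal S$ be the class of odd, globally Lipschitz functions $\sigma$ that satisfy $0<\sigma(y)\le\operatorname{sat}(y)$ for $y>0$ and coincide with $\operatorname{sat}$ for all small and all large $|y|$. Monotonicity is not required. Under Assumption 1 we prove two results.

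* The origin is GAS for every $\sigma\in\mathcal S$ if and only if $K$ passes the matching test (Theorem 1).
* Let $\sigma=\operatorname{sat}$, $n=2N\ge6$ and $A_{c\ell}$ be Hurwitz. A Lyapunov function that is polynomial in each saturated region exists if and only if a matching condition with one extra scalar holds. Degree two then suffices (Theorem 2).

Popov's criterion is not necessary for absolute stability in general [6]. The closest necessity results known to us are those of Pliss [7] for third-order systems and of Leonov [8] for the critical case of one pair of imaginary roots. Other converse results concern the existence of a Lur'e-type Lyapunov function [9], or Zames–Falb multipliers after lifting to vector nonlinearities [10]; without lifting, the latter test can fail for stable systems [11]. Destabilizing scalar nonlinearities are constructed in discrete time in [12]. Theorem 1 allows any number of imaginary pairs and keeps the nonlinearity scalar and time-invariant. Its proof borrows from Pugh's closing lemma [13] the idea of spreading a correction over many small perturbations.

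GAS systems without polynomial Lyapunov functions are also known [14, 15]. For the plants it covers, Theorem 2 identifies all gains having a certificate that is polynomial in the saturated regions, and shows that almost no stabilizing gain has one.

Section 2 describes how the test can fail. Section 3 constructs saturations that close a given chain of arcs, and Section 4 uses them to prove Theorem 1. Section 5 contains Theorem 2, which is illustrated in Section 6. A counting argument is deferred to the appendix.

**Notation.** We write $\operatorname{He}(M)=M+M^\top$ and

$$y=Kx,\qquad\eta=KAx,\qquad\zeta=KA^2x,\qquad\kappa=KB,\qquad u=\sigma(y),$$

so that $\dot y=\eta-\kappa u$. We use the Kronecker–Weyl theorem: a linear flow with rationally independent frequencies is dense and equidistributed on the torus.

## 2 The matching condition in modal coordinates

Let Assumption 1 hold and let $A_{c\ell}$ be Hurwitz. Then $(A,B)$ is controllable and $(K,A)$ is observable. There are thus coordinates $x_0,v\in\mathbb R$ and $z_j\in\mathbb C$ in which

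$$\dot x_0=v-bu,\quad \dot v=-au,\quad \dot z_j=\mathrm i\omega_jz_j-c_ju,\quad y=x_0+\sum_j\operatorname{Re}z_j,\tag{3}$$

where $c_j=\alpha_j-\mathrm i\omega_j\gamma_j\neq0$. We omit $v,a$ if zero is a simple eigenvalue, and also $x_0,b$ if it is not an eigenvalue. The transfer function is

$$K(sI-A)^{-1}B=\frac a{s^2}+\frac bs+\sum_j\frac{\alpha_js+\gamma_j\omega_j^2}{s^2+\omega_j^2}.\tag{4}$$

From $\operatorname{tr}A_{c\ell}<0$ we get $\kappa=b+\sum\alpha_j>0$. From $\det(-A_{c\ell})>0$ we get $a>0$, $b>0$ or $1+\sum\gamma_j>0$, according as zero has multiplicity two, one or zero.

**Lemma 1.** *Let Assumption 1 hold and let $A_{c\ell}$ be Hurwitz. If $K$ fails the matching test, then one of the following holds:*

*(a) zero is not a double eigenvalue, and two of the vectors $(\alpha_j,\gamma_j)$ are linearly independent;*

*(b) zero is a double eigenvalue, and some $\alpha_j\ne0$;*

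*(c) zero is a simple eigenvalue, and all $\alpha_j<0$.*

*Proof.* Suppose that neither (a) nor (b) holds. Then $p_j(\alpha_j,\gamma_j)=(\mu,h)$ for some nonzero reals $p_j$, with $\mu=0$ if zero is double. Define $x^\top P_0x=\sum p_j|z_j|^2$, adding $\mu x_0^2/b$ if zero is simple and $hv^2/a$ if it is double. Then $\operatorname{He}(P_0A)=0$ and $x^\top P_0B=\mu y+h\eta$. Hence $P=P_0+hK^\top K$ satisfies

$$\operatorname{He}(PA_{c\ell})=-2(\mu+h\kappa)K^\top K .$$

Since $\operatorname{rank}P_0\geq2$, we have $P\ne0$, and so $\mu+h\kappa\ne0$. After changing the signs of $\mu,h$ and the $p_j$ if needed, $\mu+h\kappa>0$. Observability then gives $P\succ0$. Every $z_j$-plane meets $\ker K$ nontrivially, so every $p_j>0$.

If zero is not an eigenvalue, then $\kappa=\mu\sum1/p_j$ gives $\mu>0$. If it is double, then $\mu=0$ and $h>0$. In both cases (2) holds. If it is simple, then either $\mu\ge0$ and (2) holds, or $\mu<0$ and (c) holds. ∎

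Case (c) is handled by a standard averaging argument.

**Lemma 2.** *Let Assumption 1 hold, with zero not a double eigenvalue. Let $A_{c\ell}$ be Hurwitz, $\sigma=\operatorname{sat}$, and all $\alpha_j\neq0$.*

*(i) If some $\alpha_j<0$, then (1) has unbounded solutions.*

*(ii) If the origin is GAS, then it is GAS for all gains near $K$.*

*Proof.* Let $Q=\frac12(x_0^2/b+\sum|z_j|^2/\alpha_j)$. Then $\dot Q=-ug$, where $g=y-\sum(\omega_j\gamma_j/\alpha_j)\operatorname{Im}z_j$.

For a unit vector $\xi$, the time average of $g\operatorname{sign}y$ along $e^{At}\xi$ is its average on the invariant torus through $\xi$. By the symmetry $z\mapsto\bar z$, this equals the average of $|y|$, which is positive. Thus $\int_0^Tg\operatorname{sign}y\,dt>0$ for some $T\ge1$.

Consider the solution from $R\xi'$ with gain $K'$, and let $(R,\xi',K')\to(\infty,\xi,K)$. By dominated convergence, $(Q(x(T))-Q(x(0)))/R$ tends to minus this integral. Compactness of the sphere gives $R_0$ and a neighborhood of $K$ with the following property: whenever $|x(0)|\ge R_0$, we have $Q(x(T))\le Q(x(0))-1$ for some $T\ge1$.

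For (i), start with $Q(x(0))<\min_{|x|\le R_0}Q$ and iterate. Then $Q\to-\infty$ along a sequence of times.

For (ii), $Q$ is positive definite by (i), so for gains near $K$ all solutions enter the ball $|x|\le R_0$. For the gain $K$, this ball is carried in a fixed time into the interior of a small Lyapunov ellipsoid of $A_{c\ell}$ in the linear region. Both this property and the attraction inside the ellipsoid persist for nearby gains. ∎

**Remark 1.** The normalized integral oscillator of [3] has $\alpha_1=-k_1$. Item (i) thus gives the necessity of $k_1\le0$ conjectured there.

## 3 Construction of destabilizing saturations

A very thin spike in the graph of $\sigma$ has almost no effect when $y$ crosses it quickly, but it delivers an impulse when $y$ turns around next to it. We use such spikes to place impulses at selected times.

Call $t$ a *grazing time* of $x$ if $\eta=0$ and $y\zeta\ne0$ at $e^{At}x$. Its *level* is $|Ke^{At}x|$, and its *kick* is

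$$\mathsf b(t)=-\operatorname{sign}(Ke^{At}x)\,e^{-At}B .$$

A pair $(x,d)$ is *$L$-steerable* if $|x|\le L$ and the following two conditions hold.

* There are grazing times $t_1<\dots<t_r$ in $[1/L,L]$, at least $1/L$ apart, at which $|y|,|\zeta|\ge1/L$.
* There are affine functions $u_0,\dots,u_r$ of $e\in\mathbb R^n$ such that, for $|e|\le1/L$,

$$u_0Ax+\sum_{j\ge1}u_j\mathsf b(t_j)=d+e,\qquad |u_0|\le L,\qquad 1/L\le u_j\le L\quad(j\geq1).\tag{5}$$

Suppose that $d$ is interior to the convex cone generated by $\pm Ax$ and some kicks at positive times. Then finitely many of these kicks span $\mathbb R^n$ together with $Ax$, and represent $d$ with positive coefficients. So $(x,d)$ is $L$-steerable for some $L$. Grazing times vary smoothly with $x$, so one $L$ works for any compact set of such pairs.

Write $A_k=A-kBK$. In the next lemma, all estimates are uniform in the indices $i,j$.

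**Lemma 3.** *Let $\kappa>0$ and fix $L$. For each $\delta$ in a positive sequence tending to zero, suppose given $k\in[0,\delta^2]$, states $x^0,\dots,x^m=\pm x^0$, times $\tau_i>L+1$, and $L$-steerable pairs $(\hat x^i,d^i)$, $0\le i<m$, with grazing times $t_{ij}$ and levels $\ell_{ij}$. Assume the following.*

*(H1) We have $x^i=\hat x^i+O(\delta)$ and $e^{-A_k\tau_i}x^{i+1}=x^i+\delta d^i+o(\delta)$.*

*(H2) For each fixed $C$, we have $ky=o(1)$ on the tubes*

$$\{e^{A_kt}x':\ |x'-x^i|\le C\delta,\ \ 0\le t\le\tau_i+C\delta\}.$$

*Moreover, for small $\delta$, a point of the $i$th tube can satisfy $\big||y|-\ell_{i'j}\big|\le C\delta$ and $|\eta|\le C\sqrt\delta$ only if $i'=i$ and $t=t_{ij}+o(1)$.*

*Then (1) has a nonconstant periodic solution for some $\sigma\in\mathcal S$.*

*Proof.* **The nonlinearity.** Applying (H2) at $x'=x^i$, $t=t_{ij}$ shows that the gaps between the levels, divided by $\delta$, tend to infinity. Choose parameters $|e^i|\le1/L$. Let $u_{ij}$ and $\mathsf b_{ij}$ be the corresponding coefficients and kicks in (5). Put

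$$\xi_{ij}=e^{At_{ij}}\Big(x^i+\delta\sum_{1\le l<j}u_{il}\mathsf b_{il}\Big),$$

and let $\beta_{ij}$ be the value of $\zeta\operatorname{sign}y$ at $e^{At_{ij}}\hat x^i$.

Let $\rho$ be a sum of tent functions, one for each $(i,j)$. Each tent has half-width $w\le\delta^2$, to be chosen below, and

$$\text{center }\ |K\xi_{ij}|+\kappa u_{ij}\delta\operatorname{sign}\beta_{ij},\qquad\text{height }\ 2\sqrt{|\beta_{ij}|u_{ij}\delta/\kappa}.$$

Fix $C_1\ge L$ exceeding $1+\sum_{j\geq1}u_{ij}|\mathsf b_{ij}|$ for all parameter values. Let $R$ be the maximum of $|y|$ on the tubes with constant $C_1$. Define the odd function $\sigma\in\mathcal S$ by

$$\sigma(y)=\min\{\operatorname{sat}(y),\ w+ky+\rho(y)+\max(y-R,0)\},\qquad y\ge0.$$

For small $\delta$ we have $ky+\rho\le\operatorname{sat}$ on $[0,R]$. Hence $0\le\sigma-ky-\rho\le w$ there.

Let $x(t)$ be the solution from $x^i$, and put $\tilde x=e^{-A_kt}x$. Then

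$$\dot{\tilde x}=-e^{-A_kt}B\,(\sigma(y)-ky).$$

We estimate $\tilde x$ on $[0,\tau_i+C_1\delta]$ as long as $|\tilde x-x^i|\le C_1\delta$. The estimates will show that this bound is never reached.

**Transversal crossings.** Choose a constant $C_2\geq C_1$ such that each tent lies in the band $\big||y|-\ell_{i'j}\big|\le C_2\delta$ around its level, and $\kappa|\sigma|\le(C_2-1)\sqrt\delta$ in these bands. By (H2) and $|\beta_{ij}|\geq1/L$, there is a constant $S$ with the following property. Outside the intervals

$$I_j=\{t:|t-t_{ij}|\le S\sqrt\delta\},$$

we have $|\eta|\ge C_2\sqrt\delta$, and thus $|\dot y|\ge\sqrt\delta$, whenever $y$ is in a band.

Each such crossing is monotone and spends time at most $2w/\sqrt\delta$ under the tent. For fixed $\delta$, the number of crossings is bounded independently of $w$ and the $e^i$, because $\dot y$ is bounded. We can therefore choose $w$, independently of the $e^i$, so that $\tilde x$ varies by at most $\delta^2$ outside the $I_j$.

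**Grazing intervals.** We claim that $\tilde x$ changes by $\delta u_{ij}\mathsf b_{ij}+o(\delta)$ across $I_j$. Assume this for the earlier intervals, whose number is bounded. By symmetry, suppose $y>0$ on $I_j$. The input there is $O(\sqrt\delta)$, so $y=\ell_{ij}+O(\delta)$ and only the tent $(i,j)$ is met.

Write $t=t_{ij}+\sqrt\delta s$. Let $\delta Y(s)$ be $y$ minus the center of the tent, and let $\delta J(s)$ be the integral of $\kappa\rho(y)$ since the start of $I_j$. Put

$$\beta=\beta_{ij},\qquad U=\kappa u_{ij},\qquad s_1=2\sqrt{U/|\beta|},\qquad \Pi(s)=\tfrac12\beta s^2-U\operatorname{sign}\beta.$$

We may assume that $S$ was chosen larger than $s_1+1$. Since $KA\xi_{ij}=O(\delta)$, Taylor expansion gives

$$Y+J=\Pi+o(1),\qquad Y'=\beta s-J'+o(1),\qquad 0\le J'\le|\beta|s_1 .$$

Moreover, $J'=0$ when $|Y|\ge\delta$, and $J'=|\beta|s_1$ when $Y=0$.

The functions $Y,J$ are equi-Lipschitz. Take any subsequence, with any indices and parameters, along which $Y,J,\beta,U$ converge. In the limit, $J$ increases only where $Y=0$, that is, where $J=\Pi$. Also, $Y$ cannot pass from negative to positive values on an interval where $\beta s<|\beta|s_1$.

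* Let $\beta<0$. Then $Y\le\Pi<0$ for $s<-s_1/\sqrt2$, and no upward passage occurs for $s>-s_1$. So $Y\le0$ throughout, and $J(S)\ge\Pi(0)=U$. Since $J$ increases only where $J=\Pi\le U$, we get $J(S)=U$.
* Let $\beta>0$. Then $Y$ is strictly decreasing for $s<0$, so $J(0)=0$ and $Y(0)=-U$. On $[0,s_1]$ we have $Y\le0$ and $\Pi$ is increasing, so $J(s_1)=\Pi(s_1)=U$. For $s>s_1$ we have $Y'\ge\beta(s-s_1)>0$. Hence $Y>0$ there, and again $J(S)=U$.

Thus $\int_{I_j}\rho(y)\,dt=\delta u_{ij}+o(\delta)$ uniformly, which proves the claim. Since $J$ is monotone, the bound $C_1\delta$ is never reached.

**Closing the chain.** By (5) and (H1),

$$\delta^{-1}e^{-A_k\tau_i}\big(x(\tau_i+\delta u_{i0})-x^{i+1}\big)=e^i+o(1).$$

The left sides depend continuously on $(e^0,\dots,e^{m-1})$. For small $\delta$, Brouwer's theorem on the product of the balls $|e^i|\le1/L$ gives parameters at which they all vanish.

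The arcs then join into a solution from $x^0$ to $\pm x^0$, which is periodic because $\sigma$ is odd. It is nonconstant because $\dot\eta\ne0$ on $I_j$. ∎

## 4 Absolute stability results

To find interior points of the cone of kicks, we use duality. For a row vector $\Xi$, put $\varphi(t)=-\Xi e^{-At}B$. This function determines $\Xi$ by controllability, and $\Xi\mathsf b(t)=\varphi(t)\operatorname{sign}y$.

Let $d_j(x)$ be the vector whose only nonzero entry is $\mathrm iz_j$, in position $z_j$. Suppose that $\varphi=m_0y+m_1\eta$ along $e^{At}x$. Comparing the terms of frequency $\omega_j$ shows that $\Xi$ acts on the $z_j$-plane as $\operatorname{Re}(\bar\pi_j\,\cdot)$, where $\pi_j=-(m_0+\mathrm i\omega_jm_1)z_j/\bar c_j$. Therefore

$$\Xi d_j(x)=\frac{\omega_j|z_j|^2}{|c_j|^2}\,(m_0\gamma_j-m_1\alpha_j).\tag{6}$$

### 4.1 Two unmatched oscillators

Consider case (a) of Lemma 1, with $(\alpha_1,\gamma_1)$ and $(\alpha_2,\gamma_2)$ independent. Put $\varrho=\omega_2/\omega_1$. Choose reals $X,Y\ne0$ such that the radii $r_1=\sqrt{X^2+\varrho^2Y^2}$ and $r_2=\sqrt{X^2+Y^2}$ satisfy

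$$\sum_{j=1,2}\omega_j^2r_j^2\alpha_j/|c_j|^2\ne0.\tag{7}$$

This is possible because $(\alpha_1,\alpha_2)\neq0$ and $r_1/r_2$ ranges over an interval.

Let $\mathcal T$ be the torus $z_j=r_je^{\mathrm i\theta_j}$, $j=1,2$, with all other coordinates zero. It has exactly four points with $y=\eta=0$. They are $(z_1,z_2)=(-X-\mathrm i\varrho Y,\,X+\mathrm iY)$ and the points obtained by changing the signs of $X$ and $Y$.

At these points $\zeta\ne0$. Also, $dy\ne0$ annihilates the flow direction, while $d\eta$ does not. So $(y,\eta)$ are local coordinates on $\mathcal T$. For small $\ell_0>0$, the set

$$\mathcal G=\{x\in\mathcal T:\eta=0,\ |y|\le2\ell_0\}$$

therefore consists of four disjoint analytic arcs parametrized by $y$, and $\zeta\ne0$ on them.

For coprime positive integers $p,q$ with $p+q$ odd, let $\bar x(t)$ be the closed curve on $\mathcal T$ given by

$$\theta_1=\omega_1t,\qquad\theta_2=\frac pq\,\omega_1t-\frac\pi{4q}.$$

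Its period is $T=2\pi q/\omega_1$. Call a visit of $\bar x$ to $\mathcal G$ *$c$-isolated* if its value of $|y|$ differs by at least $c/q$ from that of every other visit in a period. The next lemma is proved in the appendix.

**Lemma 4.** *Let $\ell_0$ be small enough, fix $L$, and let $p/q\to\varrho$ along such fractions. There are $c>0$ and integers $m\to\infty$, $m=o(q)$, with the following property for large $q$. Each of the $2m$ equal subintervals of $[0,T]$ contains an interval of length $L+1$ in which all visits are $c$-isolated.*

**Proposition 1.** *In case (a) of Lemma 1, system (1) has a nonconstant periodic solution for some $\sigma\in\mathcal S$.*

*Proof.* **Steering.** For $x\in\mathcal T$, let $\mathcal K(x)$ be the cone generated by $\pm Ax$ and the kicks at positive times with level below $\ell_0$. We find a sign $\varsigma$ such that $\varsigma d_2(x)\in\operatorname{int}\mathcal K(x)$ for all $x\in\mathcal T$.

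Let $\Xi\ne0$ be nonnegative on $\mathcal K(x)$. Write

$$\varphi(t)=\varphi_0+\Lambda(z_1(t),z_2(t))+\sum_{j\ge3}\operatorname{Re}(f_je^{\mathrm i\omega_jt}),$$

with $\Lambda$ real-linear. By Kronecker's theorem and $\zeta\neq0$, the inequality $\varphi\operatorname{sign}y\ge0$ extends to all points of $\mathcal G$ with $0<|y|<\ell_0$, with arbitrary phases in place of $\omega_jt$ for $j\ge3$.

Let $y\to0$ from both sides along each arc. The expression then vanishes at the four points above, for all phases. These points are symmetric about the origin and span the plane $y=\eta=0$ in $(z_1,z_2)$-space. Hence all $f_j=0$, $\varphi_0=0$, and $\varphi=m_0y+m_1\eta$ with $m_0\ge0$.

We also have $0=\Xi Ax=\omega_1\Xi d_1+\omega_2\Xi d_2$. By (6) and (7), this makes $m_1$ a fixed multiple of $m_0$, so $m_0>0$. If $\Xi d_2=0$, then $\Xi d_1=0$ too, and (6) contradicts independence. So $\Xi d_2$ has a nonzero sign $\varsigma$ that depends on neither $x$ nor $\Xi$. The separation theorem gives $\varsigma d_2(x)\in\operatorname{int}\mathcal K(x)$.

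Fix $L$ such that all pairs $(x,\lambda\varsigma d_2(x))$ with $x\in\mathcal T$ and $\frac12\le\lambda\le\frac32$ are $L$-steerable, using levels below $\ell_0$.

**The chain.** There are infinitely many coprime $p,q$ with $p+q$ odd and

$$0<\varsigma(p/q-\varrho)<2/q^2 .$$

Indeed, take a continued fraction convergent $p_l/q_l$ on the required side of $\varrho$. If $p_l+q_l$ is even, then $p_{l+1}+q_{l+1}$ is odd, and we take $(p,q)=(p_l+p_{l+1},q_l+q_{l+1})$ instead. This fraction lies on the same side and has $|q\varrho-p|<1/q_{l+1}\le2/q$.

Let $s_0<\dots<s_{m-1}$ be the left endpoints of the intervals given by Lemma 4 in every second subinterval. Put $s_m=s_0+T$ and

$$k=0,\qquad x^i=\hat x^i=\bar x(s_i),\qquad\tau_i=s_{i+1}-s_i,\qquad\delta=\Big|\frac pq\omega_1-\omega_2\Big|\frac Tm=o(1/q).$$

Then $m\tau_i/T\in[\frac12,\frac32]$, and (H1) holds with $d^i=\varsigma(m\tau_i/T)d_2(x^i)$.

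For (H2), note that $e^{At}$ is an isometry in the coordinates (3). A point of the $i$th tube at time $t$ is thus within $O(\delta)$ of $\bar x(s_i+t)$. Suppose that it has $|y|=\ell_{i'j}+O(\delta)$ and $\eta=O(\sqrt\delta)$. Along $\bar x$ we have $\dot y=\eta+O(\delta)$ and $\dot\eta=\zeta+O(\delta)$. So $\bar x$ visits $\mathcal G$ at time $s_i+t+O(\sqrt\delta)$, with $|y|=\ell_{i'j}+O(\delta)$.

It also has a $c$-isolated visit at time $s_{i'}+t_{i'j}+O(\delta)$, with $|y|=\ell_{i'j}+O(\delta)$. Since $\delta=o(1/q)$, the two visits coincide modulo $T$. This proves (H2), and Lemma 3 applies. ∎

### 4.2 A double integrator and an unmatched oscillator

**Proposition 2.** *In case (b) of Lemma 1, system (1) has a nonconstant periodic solution for some $\sigma\in\mathcal S$.*

*Proof.* Let $\alpha_1\ne0$ and write $\omega=\omega_1$. Let $\hat x$ have $x_0=\xi_0$, $v=1$, $z_1=r>1/\omega$, and all other coordinates zero. Along $e^{At}\hat x$ we have $y=\xi_0+t+r\cos\omega t$.

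The critical times are $\omega t\in\{\theta,\pi-\theta\}+2\pi\mathbb Z$, where $\theta=\arcsin(1/(\omega r))$. The critical values form two progressions with step $2\pi/\omega$ and offset $(2\theta-\pi+2\cot\theta)/\omega$. Choose $r$, and then $\xi_0$, so that their absolute values are nonzero and distinct.

**Steering.** Let $\mathcal K$ be the cone generated by $\pm A\hat x$ and the kicks at all these times, of either sign.

First, $\mathcal K$ has nonempty interior. Suppose that $\Xi$ vanishes on $\mathcal K$. Then $\varphi$ vanishes on a progression of step $2\pi/\omega$. By rational independence, it has no term linear in $t$ and no terms of frequency $\omega_j$, $j\ge2$. Vanishing on both progressions then gives $\varphi=m_1\eta$. The absence of a linear term means that $\Xi$ annihilates the $x_0$-axis. By (6),

$$0=\Xi A\hat x=-m_1\omega^2r^2\alpha_1/|c_1|^2,$$

so $\Xi=0$.

Second, the projections of the kicks on the coordinates $(v,\operatorname{Re}z_1)$ are the four vectors

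$$\pm(a,\ \pm\alpha_1\cos\theta-\omega\gamma_1\sin\theta).$$

All four occur, because each progression has values of both signs. They positively span $\mathbb R^2$. Hence $\mathcal K$, and by convexity also $\operatorname{int}\mathcal K$, projects onto $\mathbb R^2$.

Put $\beta_0=\pi b/(2\sqrt a)$ and $\beta_1=\pi\alpha_1/(2\sqrt a)$. Adding a multiple of $A\hat x$ adjusts the $x_0$-entry without changing this projection. So there are $\phi\in\mathbb R$ and $f_j\in\mathbb C$ with

$$d=\big(\beta_0\xi_0,\ \beta_0,\ (\beta_1+\mathrm i\phi)r,\ f_2,\dots,f_N\big)\in\operatorname{int}\mathcal K.$$

Fix finitely many kicks that suffice for this inclusion. For every large $L_0$, the pair $(e^{-AL_0}\hat x,e^{-AL_0}d)$ is then $L$-steerable for some $L$, with the same levels.

**The chain.** Let $k=\delta^2$. A change of coordinates $T_k=I+O(k)$ splits $A_k$ into a $2\times2$ block $M_k=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]+O(k)$ and multiplications by complex numbers $\lambda_j$. By (4),

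$$\lambda_j=\mathrm i\omega_j-kc_j/2+O(k^2).$$

The eigenvalues of $M_k$ have real part $-kb/2+O(k^2)$ and imaginary parts $\pm\Omega$, where $\Omega=\sqrt{ak}\,(1+O(k))$. With $\tau=\pi/\Omega$ we get

$$-e^{-M_k\tau}=(1+\delta\beta_0+o(\delta))I.$$

The function $\tau\operatorname{Im}\lambda_1+\delta\phi$ is continuous and tends to infinity as $\delta\to0$. For each large integer $l$, choose $\delta$ so that it equals $(2l+1)\pi$. Then

$$-e^{-\lambda_1\tau}=1+\delta(\beta_1+\mathrm i\phi)+o(\delta),\qquad\omega\tau=(2l+1)\pi+o(1).$$

By Kronecker's theorem, along a subsequence $e^{-\lambda_j\tau}\to1$ for all $j\ge2$. Consequently the point $x_\delta=T_k(\xi_0,1,r,-\delta f_2/2,\dots,-\delta f_N/2)$ satisfies

$$-e^{-A_k\tau}x_\delta=x_\delta+\delta d+o(\delta).$$

Thus (H1) holds with $m=1$, $\tau_0=\tau$, $x^0=e^{-A_kL_0}x_\delta$ and $x^1=-x^0$.

For (H2), measure time from $x_\delta$, so that $-L_0\le t\le\tau-L_0+1$ on the tube. The block form gives, uniformly on the tube and for small $\delta$,

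$$\Big|y-(1+o(1))\frac{\sin\Omega t}\Omega\Big|\le|\xi_0|+r+1.$$

Hence $ky=o(1)$. If $L_0$ was fixed large enough, then for $t\ge L_0$ the output exceeds all selected levels by at least one. On $[-L_0,L_0]$ the tube converges to $e^{At}\hat x$, whose levels are distinct. So (H2) holds, and Lemma 3 applies. ∎

### 4.3 Exactness of the matching test

**Theorem 1.** *Under Assumption 1, the origin of (1) is GAS for every $\sigma\in\mathcal S$ if and only if $K$ passes the matching test. If $A_{c\ell}$ is Hurwitz and the test fails, then either some $\sigma\in\mathcal S$ produces a nonconstant periodic solution, or $\operatorname{sat}$ itself produces unbounded solutions.*

*Proof.* The loop is linear near the origin, so GAS requires $A_{c\ell}$ to be Hurwitz. Necessity and the second assertion now follow from Lemma 1, Propositions 1 and 2, and Lemma 2(i).

Sufficiency is the classical argument [1, 3]. Let $V=\frac12x^\top P_0x+h\int_0^y\sigma$. If $h\le0$, then $V\geq\frac12x^\top(P_0+hK^\top K)x$. If $h>0$, both terms of $V$ are nonnegative, and a bound on $V$ bounds both $x^\top P_0x$ and $y$. In either case $V$ is positive definite and radially unbounded. By (2),

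$$\dot V\le-\mu uy-h\kappa u^2\le-(\mu+h\kappa)u^2 .$$

Solutions with $u\equiv0$ have $y\equiv0$ and solve $\dot x=A_{c\ell}x$. The invariance principle gives GAS. ∎

**Remark 2.** The sufficiency proof applies to every locally Lipschitz $\sigma$ with $0<y\sigma(y)\le y^2$ for $y\ne0$ and $\int_0^{\pm\infty}\sigma=\infty$. Theorem 1 therefore holds for this classical sector class as well. Under Assumption 1, no argument valid for the whole class can certify a gain that fails the test.

## 5 Lyapunov functions of arbitrary degree

The functions built in Lemma 3 are not monotone, so a certificate tailored to $\operatorname{sat}$ may do better than (2). In this section Assumption 1 holds, $\sigma=\operatorname{sat}$, $n=2N\ge6$, and $A_{c\ell}$ is Hurwitz.

Call $V:\mathbb R^n\to\mathbb R$ a *polynomial certificate* if it is radially unbounded, is nonincreasing along solutions, and equals polynomials $V_\pm$ on the half-spaces $\pm y\ge\ell_*$ for some $\ell_*\ge1$. No regularity is required between the half-spaces. This covers all global Lyapunov functions, strict or weak, that are polynomial in $(x,\operatorname{dz}(Kx))$.

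Write $\mathcal Lf=\nabla f\cdot Ax$, $I_j=|z_j|^2/2$ and $Z=\{y=\eta=0\}$.

**Lemma 5.** *If a polynomial certificate exists, then there is a nonconstant homogeneous polynomial $W=W(I_1,\dots,I_N)$ such that $g=\nabla_xW\cdot B$ has the following properties:*

*(i) $g\zeta\le0$ on $Z$, and $g=0$ on $Z\cap\{\zeta=0\}$;*

*(ii) $\int g\,dt\ge0$ along every arc of $\dot x=Ax$ that lies in $\{y\ge0\}$ and has both endpoints in $Z$.*

*Proof.* Let $d\ge1$ be the larger degree of $V_\pm$. Let $W_\pm$ and $U_\pm$ be their homogeneous parts of degrees $d$ and $d-1$.

On bounded time intervals, the solution from $R\xi$ is $Re^{At}\xi+O(1)$. Letting $R\to\infty$ shows that $W_{\operatorname{sign}y}(e^{At}\xi)$ is nonincreasing on the times where $y\ne0$. By recurrence it is constant there. Thus $\mathcal LW_\pm=0$ on a half-space, and hence everywhere. Every nonzero orbit meets both open half-spaces, so $W_+=W_-=:W$.

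Since $W\ge0$ and $W\not\equiv0$, the degree $d$ is even. By rational independence, the invariant monomials in $z,\bar z$ are the monomials in $I$. So $W$ is a polynomial in $I$.

The terms of degree $d-1$ in $\dot V\le0$ give $g-\mathcal LU_+\ge0$ on $\{y\ge0\}$ and $g+\mathcal LU_-\le0$ on $\{y\le0\}$. These polynomials are odd. With $D=(U_+-U_-)/2$ we obtain

$$g-\mathcal LD\ge0\ \text{ on }\{y\ge0\},\qquad g=\mathcal LD\ \text{ on }\{y=0\}.\tag{8}$$

Now take $\xi$ with $y=0$ and $\eta>0$. Compare $V$ at times $\pm\varepsilon$ along the solution through $R\xi$. Since $\dot W=-ug$, the change of $W$ is $O(\varepsilon R^{d-1})$. Divide by $R^{d-1}$, let $R\to\infty$, and then let $\varepsilon\to0$. This gives $D(\xi)\le0$.

As $D$ is odd, $D\eta\le0$ on $\{y=0\}$. Hence $D=0$ on $Z$, and $D=yD_0-\eta D_1$ for polynomials $D_0,D_1$ with $D_1\ge0$ on $\{y=0\}$. On $Z$, (8) now gives $g=-\zeta D_1$, which proves (i). Integrating the inequality in (8) proves (ii). ∎

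**Lemma 6.** *For $W$ as in Lemma 5, there are polynomials $\mu(I),h(I),\nu(I)$ with $g=\mu y+h\eta-\nu\zeta$. Equivalently, $p_j=\partial W/\partial I_j$ satisfies*

$$p_j\,(\alpha_j,\gamma_j)=(\mu+\nu\omega_j^2,\ h),\qquad j=1,\dots,N.\tag{9}$$

*Proof.* We use two facts from [16, Theorems 17.4 and 16.2]. In a regular local ring, $N$ elements generating a proper ideal of height $N$ form a regular sequence. If a homogeneous polynomial with coefficients in the ring vanishes at such a sequence, then all its coefficients lie in that ideal.

Complexify, treating $z_j,\bar z_j$ as independent coordinates. Take the local ring at the origin of the subspace $Z'=\{y=\eta=\zeta=0\}$, which has dimension $2N-3$.

The common zero set of the $I_j$ in $\mathbb C^{2N}$ is a union of $N$-dimensional coordinate subspaces. On each of them $y,\eta,\zeta$ are independent, by the Vandermonde determinant and $N\ge3$. So the common zero set in $Z'$ has dimension $N-3$, and $I_1,\dots,I_N$ is a regular sequence.

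Write $g=\sum_jp_j(I)\operatorname{Re}(\bar c_jz_j)$ as a homogeneous polynomial in $I$ whose coefficients are linear forms in $x$. It vanishes on $Z'$ by Lemma 5(i). Each coefficient, restricted to $Z'$, therefore lies in an ideal generated by quadratic forms. Being linear, it vanishes on $Z'$, so it is a combination of $y,\eta,\zeta$. Comparing the coefficients of $z_j$ on each torus gives (9). ∎

**Theorem 2.** *Let Assumption 1 hold with $N\ge3$ and no zero eigenvalue. Let $\sigma=\operatorname{sat}$ and let $A_{c\ell}$ be Hurwitz. The following are equivalent, and each implies GAS.*

*(i) There is a polynomial certificate of some degree.*

*(ii) There is a positive definite certificate that is a quadratic form in $(x,\operatorname{dz}(Kx))$.*

*(iii) There are $P_0\succ0$, $\mu,\nu\ge0$ and $h\in\mathbb R$ with*

$$\operatorname{He}(P_0A)=0,\qquad P_0B=\big(\mu I+hA^\top-\nu(A^\top)^2\big)K^\top .$$

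*Proof.* The invariant quadratic forms are $\sum p_j|z_j|^2$. So (iii) means that (9) holds with constants $p_j>0$, $\mu,\nu\ge0$ and $h$. Clearly (ii) implies (i).

**(i) implies (iii).** All solutions are bounded. By Lemma 2(i), if all $\alpha_j$ are nonzero then they are all positive. If all $\gamma_j=0$, we may therefore take $p_j=1/\alpha_j$ and $(\mu,h,\nu)=(1,0,0)$.

Otherwise, the vectors $(\gamma_j,-\alpha_j,\gamma_j\omega_j^2)$ span at least a plane. By (9), $(\mu,h,\nu)$ is orthogonal to all of them, and it determines $p$. Hence $\nabla_IW$ always lies on one line $\mathbb R\bar p$. By homogeneity, $W$ is a nonzero multiple of a power of $\bar p\cdot I$. Relabel the modes so that $\bar p_1\ne0$.

We now find a point where $\bar p\cdot I\neq0$ and $\mu,\nu\ge0$. Define the cross product

$$X(\tau)=(\cos\omega_j\tau)_{j\le3}\times(\omega_j\sin\omega_j\tau)_{j\le3}.$$

The frequency $2(\omega_2+\omega_3)$ occurs in $X_1^2$, but not in $X_2^2$ or $X_3^2$. So $\sum_{j\le3}\bar p_jX_j(\tau)^2\ne0$ for small $\tau>0$.

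Consider the free motion from $z_j=X_j(\tau)$, $j\le3$, with the other modes zero. Its output $y(t)=\sum X_j\cos\omega_jt$ is even and has $y=\dot y=0$ at $\pm\tau$. A nontrivial solution of a fixed sixth-order linear equation has at most five zeros, counted with multiplicity, on a sufficiently short interval. By evenness, the only zeros on $[-\tau,\tau]$ are the endpoints, and they are exactly double. After a change of sign, $y>0$ between them.

Evaluate $p,\mu,h,\nu$ at the constant value of $I$ on this arc. Then $p\ne0$. Lemma 5(i) at an endpoint gives $\nu\ge0$. Lemma 5(ii) gives $0\le\int g=\mu\int y$, so $\mu\ge0$.

If $\mu=\nu=0$, then (9) forces $h\ne0$ and all $\alpha_j=0$, contradicting $\kappa>0$. Thus $p_j\alpha_j>0$ for all $j$. As noted above, this gives $\alpha_j>0$, and so $p_j>0$.

**(iii) implies (ii) and GAS.** We use the classical multiplier $\mu+hs-\nu s^2$ for slope-restricted nonlinearities [17]. With $u=y-\operatorname{dz}(y)$, put

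$$V=\tfrac12x^\top P_0x+\tfrac h2\big(y^2-\operatorname{dz}(y)^2\big)-\nu u\eta+\tfrac{\nu\kappa}2u^2 .$$

This is a quadratic form in $(x,\operatorname{dz}(y))$. It is radially unbounded, since all terms but the first grow at most linearly.

By (9), $h\kappa-\nu KAB=\mu\sum\gamma_j$. Hence, for almost all $t$,

$$\dot V=-\mu uy-\mu\Big(\sum\gamma_j\Big)u^2-\nu\dot u\dot y\le-\mu\Big(1+\sum\gamma_j\Big)u^2-\nu\dot u^2\le0 .$$

Here $(\mu,\nu)\ne0$ because $\kappa>0$. So $u$ is constant along any bounded complete solution with $V$ constant. By (4), the mean of $y$ is then $-u\sum\gamma_j$. Since $uy\ge u^2$ and $1+\sum\gamma_j>0$, we get $u=0$, and thus $x=0$.

By the invariance principle all solutions converge to zero, and $V(x)>V(0)=0$ for $x\neq0$. Together with local stability, this proves GAS. ∎

## 6 Case study: undamped oscillators with one actuator

**Corollary 1.** *Let $(A,B)$ be controllable and satisfy Assumption 1 with no zero eigenvalue. The set of gains that are globally stabilizing for $\operatorname{sat}$ has nonempty interior. For almost every gain in this set:*

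*(i) if $N\ge2$, some $\sigma\in\mathcal S$ produces a nonconstant periodic solution;*

*(ii) if $N\ge3$, there is no polynomial certificate of any degree.*

*Proof.* By controllability, (4) defines a linear isomorphism $K\mapsto(\alpha_j,\gamma_j)_j$. Take the gain with all $\alpha_j=1$ and $\gamma_j=0$. It is observable, and $\frac12\sum|z_j|^2$ has derivative $-y\operatorname{sat}(y)$. So it is globally stabilizing, and by Lemma 2(ii) so are all nearby gains.

The gains with collinear vectors $(\alpha_j,\gamma_j)$ form a set of dimension $N+1$. Those satisfying (9) with all $p_j>0$ form a set of dimension at most $N+2$. The space of gains has dimension $2N$, so Proposition 1 and Theorem 2 give the result. ∎

**Example 1.** Consider

$$\ddot q_j+j\,q_j=-\sigma(\dot q_1+\dot q_2+\dot q_3+\epsilon q_1),\qquad j=1,2,3 .$$

The frequencies are $1,\sqrt2,\sqrt3$, with $\alpha=(1,1,1)$ and $\gamma=(\epsilon,0,0)$. For $\epsilon=0$, the mechanical energy proves GAS for every $\sigma\in\mathcal S$.

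For small $\epsilon\ne0$, the origin is still GAS with $\sigma=\operatorname{sat}$. However, (9) would require both $h=p_1\epsilon$ and $h=0$. No sum-of-squares search for a global Lyapunov function polynomial in the state and the deadzone can therefore succeed, at any degree. Moreover, lowering $|\operatorname{sat}|$ on a compact set away from zero, while keeping its sign, can create a periodic orbit.

## 7 Conclusions

For single-input plants satisfying Assumption 1, the matching test of [3] describes exactly the gains that stabilize the loop for all saturations in $\mathcal S$. For the standard saturation, with at least three oscillators and no zero eigenvalue, polynomial certificates add one scalar multiplier to the test, and degrees above two add nothing further. Our proofs do not cover rationally dependent frequencies, stable open-loop modes, or several inputs.

## Appendix: Proof of Lemma 4

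Let $\vartheta(\ell)$, $|\ell|\le2\ell_0$, be one arc of $\mathcal G$ in the angles $(\theta_1,\theta_2)$, with $y(\vartheta(\ell))=\ell$. The four arcs are $\pm\vartheta(\ell)$ and $\pm\vartheta(\ell)+(\pi,\pi)$, and $|y|=|\ell|$ on each.

Put $F=p\vartheta_1-q\vartheta_2$. Then $F/q$ tends in $C^2$ to $f=\varrho\vartheta_1-\vartheta_2$. Write $r_je^{\mathrm i\vartheta_j}=X_j+\mathrm iY_j$, so that

$$X_1+X_2=\ell,\qquad Y_1+\varrho Y_2=0.$$

Differentiating the first identity gives $f'=1/Y_2$. Differentiating the second at $\ell=0$ gives $\vartheta_1'=\varrho\vartheta_2'$ there, so $\vartheta_2'(0)\ne0$. Hence $f''(0)=-X_2\vartheta_2'/Y_2^2\ne0$. For small $\ell_0$ and large $q$, both $F'$ and $F''$ therefore have constant sign and size comparable to $q$.

The curve $\bar x$ is the set $p\theta_1-q\theta_2\equiv\pi/4\pmod{2\pi}$. Since $p+q$ is odd, its visits to $\mathcal G$ correspond bijectively to the solutions $\ell(j)$ of

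$$F(\ell(j))=\pi/4+j\pi/2,\qquad j\in\mathbb Z,$$

and $j\bmod4$ determines the arc. There are $O(q)$ visits. Their times $t_j$ are separated by some $t_*>0$ independent of $q$, because $\zeta\ne0$ on $\mathcal G$.

Let $\Phi(j)=F(-\ell(j))$, and fix $\varepsilon=\min\{\frac12,\,t_*/(8(L+2))\}$. Call visit $j$ *bad* if $\Phi(j)$ is within $\varepsilon$ of $\pi/4+(\pi/2)\mathbb Z$. Since $|F'|=O(q)$, there is $c>0$ such that every visit that is not bad is $c$-isolated.

As a function of a real variable, $\Phi$ satisfies

$$\Phi''=\frac{\pi^2}4\,\frac{F''(-\ell)F'(\ell)+F'(-\ell)F''(\ell)}{F'(\ell)^3},$$

so $|\Phi''|$ is comparable to $1/q$.

Choose integers $p',q'$ with $p'q-q'p=1$. Along $\bar x$, the angle $p'\theta_1-q'\theta_2$ equals $2\pi t/T$ plus a constant. Also,

$$p'\vartheta_1-q'\vartheta_2=(q'/q)F+\vartheta_1/q.$$

On each residue class of $j$ modulo 4, the angle $2\pi t_j/T$ is therefore affine in $j$ modulo $2\pi$, up to $O(1/q)$.

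Van der Corput's estimate [18, Theorem 2.2] states that if $\lambda\le|\psi''|\le C\lambda$ on an interval of length $M$, then the sum of $e^{\mathrm i\psi(j)}$ over its integers is $O_C(M\lambda^{1/2}+\lambda^{-1/2})$. For fixed integers $l\ne0$ and $l'$, it gives

$$\sum_je^{\mathrm i(4l\Phi(j)+2\pi l't_j/T)}=O(\sqrt q).$$

Let $f_1,f_2$ be continuous, with periods $\pi/2$ and $1$. Trigonometric approximation yields

$$\sum_jf_1(\Phi(j))f_2(t_j/T)=\operatorname{mean}(f_1)\sum_jf_2(t_j/T)+o(q).$$

Fix $m$ and one of the $2m$ subintervals. Let $f_1$ majorize the indicator of the bad set, with mean at most $2\varepsilon$. Let $f_2\le1$ majorize the indicator of the rescaled subinterval, with support of length $1/m$ per period. The number of bad visits in the subinterval is then at most

$$\frac{2\varepsilon T}{mt_*}+o(q)\le\frac T{4m(L+2)}+o(q).$$

The subinterval contains $\lfloor T/(2m(L+2))\rfloor$ disjoint intervals of length $L+1$. For large $q$, one of them has no bad visit. This holds for every fixed $m$ with the same $c$, and so also for some $m=o(q)$ tending to infinity slowly enough. ∎
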